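\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}[section]
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\tg}{\tilde g}

\begin{document}

\title{A Short Analysis of Cost-Scaled Greedy\\ for Balancing Submodularity and Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many selection problems ask for at most $k$ elements that maximize a benefit $f$ minus a cost $c$, where $f$ is non-negative, monotone and submodular and $c$ is non-negative and linear. Nikolakaki, Ene and Terzi showed that running the greedy algorithm on $f-2c$ produces a set $Q$ with $f(Q)-c(Q)\ge\frac12f(\opt)-c(\opt)$.

We give a simpler proof of this theorem, for the same algorithm and under the same hypotheses. A single potential interpolates between the two sides of the guarantee, and one application of the definition of submodularity shows that it never decreases. The same calculation gives the online and matroid versions of the theorem.
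\end{abstract}

\section{Introduction}

Choosing seed users in a network, or experts for a team, means weighing a benefit with diminishing returns against a price for each element. A common model is to maximize
\[
g(Q)=f(Q)-c(Q)
\]
over sets of size at most $k$, with $f$ monotone submodular and $c$ linear. Nikolakaki, Ene and Terzi~\cite{NET} proposed to run the greedy algorithm on the scaled objective $\tg=f-2c$, stopping when no element improves it. Their main result~\cite[Theorem~4.1]{NET} is that the output satisfies $g(Q)\ge\frac12f(\opt)-c(\opt)$. This note is about the proof of that result; the algorithms and guarantees are theirs.

\spara{Conceptual contributions:}
While the algorithm grows $Q$, we shrink a second set $R$ from $\opt$ to $\emptyset$, and we follow the potential
\[
\Phi(Q,R)=f(Q)+f(Q\cup R)-2c(Q)-2c(R).
\]
Its initial value is at least $f(\opt)-2c(\opt)$, and its final value is $2g(Q)$. Each greedy iteration pays for the deletion of any one element of $R$.

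\spara{Technical contributions:}
The complete proof is in Appendix~\ref{app:offline} and uses no outside result. It needs no ordering of $\opt$, no bijection, no sum of marginal gains, and no comparison of $|Q|$ with $|\opt|$. For the online and matroid theorems, only the rule for choosing the deleted element changes.

\section{Related work}

We describe the earlier proofs and the sources of the ideas used here.

\spara{Maximizing submodularity minus cost:}
Sviridenko, Vondr\'ak and Ward~\cite{SVW} obtained a guarantee of the above form with coefficient essentially $1-1/e$ in place of $\frac12$. Feldman~\cite{Feldman} and Harshaw \emph{et al.}~\cite{HFWK} gave faster algorithms, analyzed through potentials whose weights vary with time. The fixed scaling of~\cite{NET} gives a smaller coefficient, but it allows lazy evaluations and works online. Deng \emph{et al.}~\cite{Deng} apply it to procurement auctions and give references to later extensions. The streaming guarantee of~\cite{NET} and Kazemi \emph{et al.}~\cite{Kazemi} is a separate result with a different constant, and we do not revisit it.

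\spara{Analyses of cost-scaled greedy:}
There are three offline analyses in~\cite{NET}. The one in its Appendix~A orders $Q\cup\opt$ greedily, takes the prefix of length $|\opt|$ as an auxiliary solution, and charges $\opt$ to that prefix through an order-respecting bijection. Two case analyses then transfer the value and the cost of the prefix to $Q$. The one in its Appendix~D covers matroids, using Brualdi's exchange theorem and four lemmas. The one in its Appendix~E is shorter, but it concerns a modified algorithm that continues past the stopping point and returns the best prefix, so it does not give the main theorem. The first and third analyses also use an intermediate inequality that can fail; see the end of Appendix~\ref{app:offline} below.

\spara{Analyses of the standard greedy algorithm:}
Charging one optimal element to each greedy step goes back to Fisher, Nemhauser and Wolsey~\cite{FNW}, and our potential is a way of organizing that charge. Following a hybrid set such as $Q\cup R$, which moves from the optimum to the output, is a device used by Buchbinder, Feldman, Naor and Schwartz~\cite{BFNS14,BFNS15}.

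The shortest alternative route we know starts from Gupta \emph{et al.}~\cite[Lemma~2.1]{GRST}. They show that $k$ greedy steps on a non-negative submodular $h$ with $h(\emptyset)=0$ give $h(Q)\ge\frac12h(Q\cup O)$ whenever $|O|\le k$. The statement does not apply to $\tg$, which may be negative, but its proof can be adapted to the algorithm with early stopping and then yields the theorem. That proof bounds the gain of $O$ by a sum of marginal gains, averages to find one good element, and uses submodularity again to compare this element with every greedy step. We replace these steps by one local inequality. Unlike the averaging argument, it applies unchanged to matroids.

\section{Problem definition}

Let $V$ be a finite ground set. The function $f:2^V\to\mathbb R_{\ge0}$ is \emph{monotone}, meaning $f(S)\le f(T)$ for $S\subseteq T$, and \emph{submodular}, meaning
\[
f(S)+f(T)\ge f(S\cap T)+f(S\cup T)\qquad\text{for all } S,T\subseteq V.
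\]
We do not assume $f(\emptyset)=0$. The cost is $c(S)=\sum_{e\in S}c_e$ with all $c_e\ge0$, and $\tg=f-2c$.

\begin{problem}[{\sc $k$-Constrained}]\label{prob}
Maximize $f(Q)-c(Q)$ over all $Q\subseteq V$ with $|Q|\le k$.
\end{problem}

\spara{Online and matroid problems:}
In the online problem every set is feasible, but the elements arrive in adversarial order and each must be accepted or rejected on arrival. In the matroid problem the feasible sets are the independent sets of a matroid $(V,\mathcal I)$. Thus $\mathcal I$ is non-empty, is closed under subsets, and satisfies the \emph{augmentation axiom}: if $I,J\in\mathcal I$ and $|I|<|J|$, then $I\cup\{e\}\in\mathcal I$ for some $e\in J\setminus I$.

\spara{Approximation guarantees:}
We compare the output with an arbitrary feasible set $O$. Taking $O$ to be an optimal solution $\opt$ gives the statements of~\cite{NET}.

\section{The {\tt Cost-Scaled Greedy} Algorithm}

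Algorithm~\ref{alg:csg} is the algorithm of~\cite{NET} for Problem~\ref{prob}. Ties are broken arbitrarily, so the implementation with lazy evaluations is covered as well. Appendix~\ref{app:offline} proves the main theorem.

\begin{algorithm}[ht]
\caption{{\tt CSG}~\cite{NET}.}\label{alg:csg}
\begin{algorithmic}[1]
\STATE $Q\gets\emptyset$
\FOR{$i=1,\dots,k$}
\STATE choose $e\in V$ maximizing $\tg(Q\cup\{e\})$
\STATE \textbf{if} $\tg(Q\cup\{e\})>\tg(Q)$ \textbf{then} $Q\gets Q\cup\{e\}$ \textbf{else} break
\ENDFOR
\RETURN $Q$
\end{algorithmic}
\end{algorithm}

\begin{thm}[{\cite[Theorem~4.1]{NET}}]\label{thm:main}
The output $Q$ of Algorithm~\ref{alg:csg} has at most $k$ elements, and $f(Q)-c(Q)\ge\frac12f(O)-c(O)$ for every $O\subseteq V$ with $|O|\le k$.
\end{thm}

\spara{Extension to matroid constraints:}
The bound remains valid over a matroid when the greedy choice is restricted to feasible additions. Appendix~\ref{app:matroid} derives this from the augmentation axiom.

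\section{The {\tt online} algorithm}

Algorithm~\ref{alg:online} keeps an arriving element exactly when doing so raises $\tg$. Its guarantee is proved in Appendix~\ref{app:online}.

\begin{algorithm}[ht]
\caption{{\tt Online-CSG}~\cite{NET}.}\label{alg:online}
\begin{algorithmic}[1]
\STATE $Q\gets\emptyset$
\FOR{$e\in V$ in order of arrival}
\STATE \textbf{if} $\tg(Q\cup\{e\})>\tg(Q)$ \textbf{then} $Q\gets Q\cup\{e\}$
\ENDFOR
\RETURN $Q$
\end{algorithmic}
\end{algorithm}

\begin{thm}[{\cite[Theorem~5.1]{NET}}]\label{thm:online}
The output $Q$ of Algorithm~\ref{alg:online} satisfies $f(Q)-c(Q)\ge\frac12f(O)-c(O)$ for every $O\subseteq V$.
\end{thm}

\section{Conclusions}

The cardinality, online and matroid guarantees all follow from one fact: a step that does at least as well for $\tg$ as adding an element of $R$ pays for deleting that element. The potential also accounts for the scaling constant. It contains two copies of $f$, so the cost must be doubled for it to end at a multiple of $f-c$.

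\begin{thebibliography}{10}

\bibitem{BFNS14}
N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz.
Submodular maximization with cardinality constraints.
In \emph{SODA}, 2014.

\bibitem{BFNS15}
N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz.
A tight linear time $(1/2)$-approximation for unconstrained submodular maximization.
\emph{SIAM J. Comput.}, 44(5), 2015.

\bibitem{Deng}
Y.~Deng, A.~Karbasi, V.~Mirrokni, R.~Paes Leme, G.~Velegkas, and S.~Zuo.
Procurement auctions via approximately optimal submodular optimization.
arXiv:2411.13513, 2024.

\bibitem{Feldman}
M.~Feldman.
Guess free maximization of submodular and linear sums.
arXiv:1810.03813, 2018.

\bibitem{FNW}
M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey.
An analysis of approximations for maximizing submodular set functions---II.
\emph{Math. Programming Study}, 8:73--87, 1978.

\bibitem{GRST}
A.~Gupta, A.~Roth, G.~Schoenebeck, and K.~Talwar.
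Constrained non-monotone submodular maximization: Offline and secretary algorithms.
arXiv:1003.1517, 2010.

\bibitem{HFWK}
C.~Harshaw, M.~Feldman, J.~Ward, and A.~Karbasi.
Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications.
In \emph{ICML}, pages 2634--2643, 2019.

\bibitem{Kazemi}
E.~Kazemi, S.~Minaee, M.~Feldman, and A.~Karbasi.
Regularized submodular maximization at scale.
arXiv:2002.03503, 2020.

\bibitem{NET}
S.~M. Nikolakaki, A.~Ene, and E.~Terzi.
An efficient framework for balancing submodularity and cost.
In \emph{KDD}, 2021. Numbering follows arXiv:2002.07782.

\bibitem{SVW}
M.~Sviridenko, J.~Vondr\'ak, and J.~Ward.
Optimal approximation for submodular and supermodular optimization with bounded curvature.
\emph{Math. Oper. Res.}, 42(4), 2017.

\end{thebibliography}

\appendix

\section{Analysis of Algorithm~\ref{alg:csg}}\label{app:offline}

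\begin{thm}[Theorem~\ref{thm:main}, restated]
The output $Q$ of Algorithm~\ref{alg:csg} has at most $k$ elements, and $f(Q)-c(Q)\ge\frac12f(O)-c(O)$ for every $O\subseteq V$ with $|O|\le k$.
\end{thm}

\begin{proof}
The size bound is immediate. For $Q,R\subseteq V$ put $\Phi(Q,R)=\tg(Q)+f(Q\cup R)-2c(R)$. Suppose that
\begin{equation}\label{eq:rule}
Q\subseteq Q',\qquad A\subseteq R,\qquad \tg(Q')\ge\tg(Q\cup A),
\end{equation}
and let $R'=R\setminus A$. Then
\begin{equation}\label{eq:step}
\Phi(Q',R')\;\ge\;\tg(Q\cup A)+f(Q\cup R')-2c(R')\;\ge\;\Phi(Q,R).
\end{equation}
The first inequality uses \eqref{eq:rule} and the monotonicity of $f$. The second holds because submodularity gives $f(Q\cup A)+f(Q\cup R')\ge f(Q)+f(Q\cup R)$, while $c(Q\cup A)+c(R')\le c(Q)+c(R)$.

Regard the algorithm as performing all $k$ iterations, with $Q$ unchanged from the break onward. Every iteration then replaces $Q$ by a set $Q'$ that maximizes $\tg$ among the sets $Q\cup A$ with $|A|\le1$. Start with $R=O$, and in each iteration delete an arbitrary singleton $A$ from $R$, taking $A=\emptyset$ once $R$ is empty. Condition~\eqref{eq:rule} holds each time, so $\Phi$ never decreases. After $k$ iterations $R=\emptyset$, and therefore
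\begin{equation}\label{eq:ends}
2\bigl(f(Q)-c(Q)\bigr)=\Phi(Q,\emptyset)\;\ge\;\Phi(\emptyset,O)=f(\emptyset)+f(O)-2c(O).
\end{equation}
Since $f(\emptyset)\ge0$, the theorem follows.
\end{proof}

\spara{A remark on the original analysis:}
Appendices~A and~E of~\cite{NET} assert that $\tg(S)\ge\frac12\tg(S\cup\opt)$, where $S$ is the greedy prefix of length $|\opt|$. This can fail. Take $V=\{e\}$, $k=1$, $f(\emptyset)=0$, $f(\{e\})=3$ and $c_e=2$. Then $S=\opt=\{e\}$, and the assertion reads $-1\ge-\frac12$. The derivation applies diminishing returns for the non-monotone function $\tg$ to an element that may already lie in the larger set. The matroid analysis in~\cite{NET} is unaffected. In the proof above, \eqref{eq:step} holds whether or not $Q$ and $R$ overlap.

\section{Analysis of Algorithm~\ref{alg:online}}\label{app:online}

\begin{thm}[Theorem~\ref{thm:online}, restated]
The output $Q$ of Algorithm~\ref{alg:online} satisfies $f(Q)-c(Q)\ge\frac12f(O)-c(O)$ for every $O\subseteq V$.
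\end{thm}

\begin{proof}
Start with $R=O$, and delete $A=R\cap\{e\}$ when $e$ arrives. The new solution $Q'$ is the better of $Q$ and $Q\cup\{e\}$ under $\tg$, so \eqref{eq:rule} holds and $\Phi$ does not decrease. After the last arrival $R=\emptyset$, and \eqref{eq:ends} follows.
\end{proof}

\section{Analysis for the Matroid-constrained Problem}\label{app:matroid}

The algorithm {\tt MCSG} of~\cite{NET} starts from $Q=\emptyset$. It repeatedly moves to an independent set $Q\cup\{e\}$ of largest $\tg$-value, for as long as this strictly increases $\tg$.

\begin{thm}[{\cite[Theorem~D.1]{NET}}]
The output $Q$ of {\tt MCSG} is independent, and $f(Q)-c(Q)\ge\frac12f(O)-c(O)$ for every $O\in\mathcal I$.
\end{thm}

\begin{proof}
Start with $R=O$. We maintain the invariant $Q\cup R\in\mathcal I$.

When the algorithm moves to $Q'=Q\cup\{e\}$, augment $Q'$ with elements of $Q\cup R$ to an independent set $J$ with $|J|\ge|Q\cup R|$. We have $Q'\subseteq J\subseteq Q'\cup R$ and $|Q'\cup R|\le|J|+1$, so $A=R\setminus J$ has at most one element. The set $Q\cup A$ is independent by the invariant, so the greedy rule gives \eqref{eq:rule}. Delete $A$ from $R$. The invariant is preserved because $Q'\cup(R\setminus A)=J$.

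When the algorithm stops, every remaining $o\in R$ has $Q\cup\{o\}\in\mathcal I$, and hence $\tg(Q)\ge\tg(Q\cup\{o\})$. Delete these elements one at a time, using \eqref{eq:rule} with $Q'=Q$. Now $R=\emptyset$ and $\Phi$ has never decreased, so \eqref{eq:ends} follows.
\end{proof}

\end{document}
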